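# Flux balance and oscillatory instability of material flow systems on finitely connected random networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the material flow model of Anand and Galla, flux balance is imposed by subtracting from each coupling the mean coupling in its row. We determine how this affects the extreme eigenvalues on large Erdős–Rényi graphs of fixed mean degree, for Gaussian couplings with reciprocal correlation $\Gamma$. The spectrum of the balanced coupling matrix, divided by $\sqrt{\log N}$, converges to a deterministic set made of a core and four thin arms. We find the lengths of the arms exactly. Balance leaves them unchanged for $|\Gamma|\le 1/2$. For $\Gamma>1/2$ it lengthens the imaginary arms from $\sqrt{1-\Gamma}$ to $1/(2\sqrt\Gamma)$. As a result, fully symmetric couplings have a phase of growing oscillations when the response to stock accumulation is weak. For control without a target production rate we obtain a sharp stability threshold and the exponent of the number of unstable modes. The threshold is variational in general and explicit for sufficiently weak or strong response.

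## 1 Introduction

Production and inventories can oscillate without any external shock, because firms react to the stocks of goods that other firms supply. A policy-maker who wishes to damp such cycles needs to know which features of the supply network cause them. Helbing et al. [1] traced growing oscillations to non-real eigenvalues of the input-output matrix.

Anand and Galla [2] studied this mechanism for random couplings. They enforce conservation of material by centring every row of the coupling matrix. In the limit of large connectivity they find that the centring drops out of the eigenvalue density, which is the elliptic law [3]. Their phase diagram therefore has no growing oscillations for symmetric couplings. They treat finite connectivity numerically.

More has since been learned about finitely connected networks. Cavity methods and numerical work relate the tails of the spectrum to the signs of reciprocal couplings [4,5], and a single-defect expansion describes the tails along the two axes [6]. For symmetric Gaussian couplings, Ganguly and Nam [7] proved that the largest eigenvalue is asymptotic to $\sqrt{2\log N}$; other symmetric weights are treated in [8]. Rigorous results on the non-Hermitian spectral edge are available for directed graphs [9,10], in which reciprocal links are rare. None of these ensembles has centred rows. Row centring is familiar from dense neural networks, where it removes outlying eigenvalues [11].

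The question of this paper is whether flux balance can itself create business cycles. On Erdős–Rényi graphs of fixed mean degree it can. It changes the leading order of the largest imaginary part precisely when the reciprocal correlation exceeds $1/2$. To show this we find the largest real and imaginary parts of the spectrum for every correlation. We know of no earlier proof of these constants for $|\Gamma|<1$, even without the constraint. The splitting of couplings into large and small ones is taken from [7]. The main new ingredient is a sharp inequality for balanced matrices on trees.

Sect. 2 defines the model. Sect. 3 gives the stability criterion and states the spectral theorems. Their consequences for the phase behaviour are derived in Sect. 4, and Sect. 5 concludes. The spectral theorems are proved in Appendices A–C.

## 2 Model Definitions

### 2.1 Dynamics and control policies

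There are $N$ production units. The deviations $s,q,p\in\mathbb R^N$ of stocks, production rates and prices from equilibrium obey the linearised equations of [2],

$$\dot s=-Aq+\hat d\,p,\qquad \dot q=-\nu s-\mu\dot s,\qquad \dot p=\dot q/\alpha .\tag{1}$$

Here $A$ is the input-output matrix. The positive constants $\nu$ and $\mu$ are the responses to the level and to the accumulation of stock. The price responsiveness $1/\alpha$ and the demand slope $\hat d$ are also positive. As in the phase diagrams of [2], there is no target production rate ($\gamma=0$ in their notation).

### 2.2 Structure of the balanced matrix

Let $G$ be a finite undirected graph with degrees $d_i$. Each edge gives two arcs, $(i,j)$ and $(j,i)$. On the Euclidean space of real arc weights define

$$(Rx)_{ij}=x_{ji},\qquad (\Pi x)_{ij}=x_{ij}-\frac1{d_i}\sum_{k\sim i}x_{ik},\qquad \Sigma=1+\Gamma R,$$

where $\Gamma\in[-1,1]$. The row centring $\Pi$ is an orthogonal projection, and $\Sigma$ acts on each edge separately. For an arc vector $g$ put

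$$x=\Sigma^{1/2}g,\qquad u=\Pi x,\qquad \mathcal E(g)=\tfrac12|g|^2 .$$

We call $\mathcal E(g)$ the *cost* of $g$. Let $U_G(g)$ be the matrix with entries $u_{ij}$ on the arcs and zero elsewhere. Its rows sum to zero, so the row of a leaf vanishes. Its Frobenius norm satisfies

$$\|U_G(g)\|_F^2\le 2(1+|\Gamma|)\,\mathcal E(g).\tag{2}$$

In the finitely connected ensemble of [2], $G$ is the Erdős–Rényi graph with edge probability $c/N$, where $c>0$ is fixed, and $g$ is standard Gaussian. The $x_{ij}$ then have unit variance and reciprocal correlation $\Gamma$, and

$$A=-1+\frac{J}{\sqrt c}\,U_G(g).$$

Throughout we write $L=\log N$ and $M=U_G(g)/\sqrt L$. An event holds *with high probability* (whp) if its probability tends to one as $N\to\infty$, with all other parameters fixed.

## 3 Model Solutions

### 3.1 Linear stability analysis

Eq. (1) has $N$ neutral modes. The other $2N$ growth rates solve $\lambda^2+(\mu\lambda+\nu)(\hat d/\alpha-E)=0$, where $E$ runs over the eigenvalues of $A$. Define $h$, $\rho$ and the scaled coupling $\kappa$ by

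$$h=1+\frac{\hat d}{\alpha},\qquad \rho=\frac{\mu^2h}{\nu},\qquad J=\kappa h\sqrt{\frac cL}.\tag{3}$$

With $\lambda=\sqrt{\nu h}\,\Lambda$ the equation becomes

$$\Lambda^2+(\sqrt\rho\,\Lambda+1)(1-Z)=0,\qquad Z\in\kappa\operatorname{spec}M.\tag{4}$$

By the Routh–Hurwitz criterion, both roots of $\Lambda^2+a\Lambda+b$ have negative real part if and only if $\operatorname{Re}a>0$ and $\operatorname{Re}a\,\operatorname{Re}(a\bar b)>(\operatorname{Im}b)^2$. For Eq. (4), with $Z=X+iY$, this reads

$$F(Z):=\rho(1-X)\left[(1-X)^2+Y^2\right]-Y^2>0,\tag{5}$$

a form of the criterion in [1]. A root $\Lambda=i\omega$ occurs exactly when

$$1-Z=\frac{\omega^2}{1+i\sqrt\rho\,\omega},\qquad\omega\in\mathbb R,\tag{6}$$

and this parametrises the curve $F=0$. Hence $F(Z)<0$ gives a root with positive real part.

### 3.2 Limiting support of the eigenvalues

Let $K$ be the closure of the set of all eigenvalues of $U_T(g)$, where $T$ is any finite tree and $\mathcal E(g)\le1$. This set depends only on $\Gamma$. It is compact by Eq. (2) and star-shaped about zero by scaling. It is also symmetric about both axes (Appendix A).

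**Theorem 1.** *Fix $c>0$ and $\Gamma\in[-1,1]$.*

*(a) The spectrum of $M$ converges to $K$ in Hausdorff distance, in probability.*

*(b) Let $0<s<1$. An open set that meets $sK$ contains whp at least $N^{1-s^2}$ eigenvalues of $M$. A closed set that misses $sK$ contains whp at most $N^{1-s^2}$.*

### 3.3 Extent of the support

Define

$$\psi(\Gamma)=\max_{0\le\theta\le1}(\theta+\Gamma\theta^2)=\begin{cases}1+\Gamma,&\Gamma\ge-1/2,\\[2pt] 1/(4|\Gamma|),&\Gamma\le-1/2,\end{cases}\qquad r_\pm=\sqrt{\psi(\pm\Gamma)}.$$

**Theorem 2.** *Fix $\Gamma\in[-1,1]$.*

*(a) The largest real part in $K$ is $r_+$, and the largest imaginary part is $r_-$. The segments $[-r_+,r_+]$ and $i[-r_-,r_-]$ lie in $K$.*

*(b) Every $z\in K$ off the two axes satisfies*

$$2(\operatorname{Re}z)^2\le r_+^2+\frac{|\Gamma|}5,\qquad 2(\operatorname{Im}z)^2\le r_-^2+\frac{|\Gamma|}5,\qquad 2|z|^2\le1+|\Gamma|.$$

*(c) If $c>1$ and $\varepsilon>0$, then whp the block of $M$ on the giant component has eigenvalues within $\varepsilon$ of $r_+$ and of $ir_-$.*

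Since $\psi\ge1/4$, part (b) confines the off-axis part of $K$, which we call the *core*, to

$$(\operatorname{Re}z)^2\le0.9\,r_+^2,\qquad(\operatorname{Im}z)^2\le0.9\,r_-^2 .\tag{7}$$

Thus four arms of zero width protrude from the core.

Without flux balance, that is with $\Pi$ replaced by the identity, Theorem 1 still holds and the two extents are $\sqrt{1+\Gamma}$ and $\sqrt{1-\Gamma}$ (Appendix A.4). The constraint therefore changes neither extent for $|\Gamma|\le1/2$, and increases the smaller one for $|\Gamma|>1/2$.

At $\Gamma=1$ an extremal configuration is easy to describe. Take a chain of four units with symmetric weights $x=(1,0,-1)$, which has cost one. Centring turns the middle link into $u_{23}=-1/2$, $u_{32}=1/2$, and the nonzero eigenvalues are $\pm i/2$. Theorem 2 says that no tree of unit cost does better.

## 4 Results

### 4.1 Stability threshold

Define

$$\kappa_*=\min\{\kappa>0:\ F(\kappa z)\le0\text{ for some }z\in K\}.\tag{8}$$

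The minimum exists because $K$ is compact, $F(0)>0$ and $F(1)=0$.

**Theorem 3.** *Fix $c$, $\Gamma$, the control policies and $\kappa>0$, and let $J$ be given by Eq. (3). If $\kappa<\kappa_*$, then whp all $2N$ growth rates have negative real part. If $\kappa>\kappa_*$, the number $n_+$ of growth rates with positive real part satisfies*

$$\frac{\log n_+}{\log N}\to1-\left(\frac{\kappa_*}{\kappa}\right)^2\quad\text{in probability.}$$

*Proof.* For $\kappa<\kappa_*$ we have $F(\kappa z)>0$ on a neighbourhood of $K$, and Theorem 1(a) applies.

Next choose $Z\in\kappa_*K$ with $F(Z)\le0$. Since $F$ decreases in $X$ and $K$ is symmetric, we may take $X\ge0$. We claim that $F(tZ)<0$ for all $t>1$. If $Y=0$, then $X\ge1$ and the claim is immediate. It is also immediate if $Y\ne0$ and $tX\ge1$. In the remaining case,

$$\frac{F(Z)}{Y^2}=\rho(1-X)+\frac{\rho(1-X)^3}{Y^2}-1$$

strictly decreases when $Z$ is replaced by $tZ$.

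Now let $\kappa>\kappa_*$. The open set $\{z:F(\kappa z)<0\}$ meets $sK$ for every $s>\kappa_*/\kappa$. The closed set $\{z:F(\kappa z)\le0\}$ misses $sK$ for every $s<\kappa_*/\kappa$. Each eigenvalue gives two growth rates, so Theorem 1(b) completes the proof. ∎

### 4.2 Effects of the control policies

The real arm reaches the stability boundary when $\kappa r_+=1$. For $\rho<1$ the imaginary arm reaches it when $\kappa^2r_-^2=\rho/(1-\rho)$. Hence $\kappa_*\le\kappa_0$, where

$$\kappa_0=\min\left\{\frac1{r_+},\ \frac1{r_-}\sqrt{\frac{\rho}{1-\rho}}\right\}$$

and the second entry is omitted for $\rho\ge1$.

**Proposition 4.** *For every $\Gamma$, we have $\kappa_*=\kappa_0$ if $\rho\le10^{-4}$ or $\rho\ge20$. For $\Gamma=0$, equality holds if $\rho\le3/10$ or $\rho\ge6/5$, and it fails at $\rho=1/2$.*

*Proof.* Let $\kappa<\kappa_0$. For equality we must show that $F(Z)>0$ whenever $Z=\kappa z$ with $z$ in the core.

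If $\rho\ge20$, Eq. (7) gives $\rho(1-X)\ge20(1-\sqrt{0.9})>1$, so $F>0$. If $\rho\le10^{-4}$, then $\kappa<0.03$ and $|z|\le1$, so $(1-X)^3>0.91$. Eq. (7) gives $Y^2<0.91\rho$, and again $F>0$.

For $\Gamma=0$ we have $|Z|^2<\kappa_0^2/2$. It suffices that the curve (6) avoid this disc. With $v=\omega^2$, the points of the curve satisfy

$$|Z|^2=\frac{(1-v)^2+\rho v}{1+\rho v}.$$

For $\rho\ge6/5$ this is at least $1/2$, because $2v^2-(4-\rho)v+1\ge0$ for $v\ge0$. For $\rho\le3/10$ we have $\kappa_0^2/2\le5\rho/7$, and $|Z|^2/\rho$ decreases in $\rho$ at fixed $v$. At $\rho=3/10$ the required bound $|Z|^2/\rho\ge5/7$ reads

$$\tfrac{10}3(1-v)^2-\tfrac{11}{14}(1-v)+\tfrac1{14}\ge0,$$

which holds because the discriminant is negative.

Finally let $\Gamma=0$ and $\rho=1/2$, so that $\kappa_0=1$. By Appendix A.4, $K$ contains $z=3/5+i\sqrt{7/150}$. There $F(z)=-2/375<0$, so $\kappa_*<1$. ∎

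For uncorrelated couplings and $\rho\le3/10$, the critical coupling strength is therefore

$$J_c\sim\frac{\mu h^{3/2}}{\sqrt{\nu-\mu^2h}}\sqrt{\frac c{\log N}} .$$

This range includes the policies of the connectivity scan in [2], where $\rho\approx0.25$. At $\rho=1/2$ the core crosses the stability boundary before either arm does. The spectral tails along the axes therefore do not always determine the threshold.

### 4.3 Effects of coupling symmetry

**Corollary 5.** *Suppose that $\rho<r_-^2/(r_+^2+r_-^2)$. Then $\kappa_*\le\kappa_0<1/r_+$. For fixed $\kappa\in(\kappa_*,1/r_+)$, whp the system is unstable and every growing mode is oscillatory. If also $c>1$ and $\kappa>\kappa_0$, then whp the giant component carries such a mode.*

*Proof.* The hypothesis is equivalent to $\kappa_0<1/r_+$, and Theorem 3 gives instability. A positive real root of Eq. (4) requires $Z>1$. For $\kappa r_+<1$ this is excluded whp by Theorems 1(a) and 2(a). For $\kappa>\kappa_0$ we have $F(i\kappa r_-)<0$, and Theorem 2(c) applies. ∎

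For fully symmetric couplings the hypothesis is $\rho<1/9$. The policies $\mu=0.07$, $\nu=\alpha=1$, $\hat d=10$ of the first phase diagram in [2] give $\rho\approx0.054$. That diagram, computed for large connectivity, has no oscillatory growth at $\Gamma=1$. At every fixed connectivity, by contrast, oscillatory growth is the first instability of a large system with these policies. Flux balance is its only cause: without the centring $Z$ is real, and Eq. (4) has no growing oscillatory solution.

## 5 Conclusion

On large Erdős–Rényi networks of fixed mean degree, flux balance changes the extent of the spectrum exactly when $|\Gamma|>1/2$. For symmetric Gaussian couplings it produces imaginary parts asymptotic to $\frac12\sqrt{\log N}$, while the largest real part remains asymptotic to $\sqrt{2\log N}$. For antisymmetric couplings the two values are interchanged. The same limits hold on the giant component alone.

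We have not found the boundary of the core in closed form. Outside the ranges of Proposition 4, the threshold is therefore given only by Eq. (8) and the bounds of Theorem 2. The error terms in our proofs decay very slowly, so the formulae are not quantitative predictions for small networks.

## Appendix A: Balanced matrices on trees

Let $T$ be a finite tree and $U=U_T(g)$. For an edge $e=\{i,j\}$ put $t_e=u_{ij}u_{ji}$. Since $T$ has no cycles,

$$\det(z-U)=\sum_{\mathcal M}(-1)^{|\mathcal M|}z^{|T|-2|\mathcal M|}\prod_{e\in\mathcal M}t_e,\tag{9}$$

where $\mathcal M$ runs over matchings and $|T|$ is the number of vertices. The spectrum thus depends only on the $t_e$ and is symmetric about both axes.

### A.1 Products of reciprocal couplings

**Lemma 6.** *If the edges in $S$ form a subtree of $T$, then*

$$\pm\sum_{e\in S}t_e\le\psi(\pm\Gamma)\,\mathcal E(g).$$

*If they form two vertex-disjoint subtrees, the same holds with $\psi(\pm\Gamma)+|\Gamma|/5$ in place of $\psi(\pm\Gamma)$.*

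*Proof.* At most one edge outside $S$ has both ends among the vertices of $S$. Such an edge, which we call the bridge, must join the two subtrees. Divide the vertices of $S$ into classes $V_1,V_2$ so that each edge of $S$ joins the two classes. The subtrees can be coloured independently, so we may put both ends of the bridge in $V_1$. Write the edges of $S$ as arcs $(i,j)$ with $i\in V_1$, $j\in V_2$.

Let $\sigma^2=\sum_{(i,j)\in S}u_{ji}^2$. We may assume $\sigma>0$. Define a unit arc vector $y$ by $y_{ij}=u_{ji}/\sigma$ for $(i,j)\in S$, and zero on all other arcs. Let $w$ agree with $u$ on all arcs leaving $V_2$ and vanish elsewhere. Put

$$p=\Pi y,\qquad f=\frac w{|w|},\qquad a=|p|^2=\langle p,y\rangle\le1,\qquad b=\frac\sigma{|w|}\le1 .$$

Since $w$ consists of complete rows of $u$, we have $\Pi f=f$. Hence $\langle f,x\rangle=\langle f,u\rangle=|w|$, and

$$\sum_{e\in S}t_e=\sigma\langle y,u\rangle=b\,\langle p,x\rangle\langle f,x\rangle .$$

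The vector $p$ is supported on the arcs leaving $V_1$. No edge of $T$ lies inside $V_2$, and the only edges between $V_1$ and $V_2$ are those of $S$. Therefore

$$\langle f,Rf\rangle=0,\qquad\langle p,Rf\rangle=b\langle p,y\rangle=ab .$$

For any vectors $\xi,\eta$,

$$\pm\langle\xi,g\rangle\langle\eta,g\rangle\le\big(|\xi||\eta|\pm\langle\xi,\eta\rangle\big)\,\mathcal E(g),\tag{10}$$

as one sees by diagonalising $\xi\eta^T+\eta\xi^T$. Taking $\xi=\Sigma^{1/2}p$ and $\eta=\Sigma^{1/2}f$ gives

$$\pm\sum_{e\in S}t_e\le\Big(b\sqrt{a+\Gamma\langle p,Rp\rangle}\pm\Gamma ab^2\Big)\mathcal E(g).$$

Without a bridge, $\langle p,Rp\rangle=0$. The bracket is then $\theta\pm\Gamma\theta^2$ with $\theta=b\sqrt a\in[0,1]$, which is at most $\psi(\pm\Gamma)$.

With a bridge $\{k,l\}$, Bessel's inequality gives

$$|\langle p,Rp\rangle|\le p_{kl}^2+p_{lk}^2\le|p|^2-\langle p,y\rangle^2=a(1-a).$$

The bracket then increases by at most $\frac12|\Gamma|\sqrt a\,(1-a)\le|\Gamma|/5$. ∎

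### A.2 Upper bounds in Theorem 2

Let $\mathcal E(g)\le1$. Let $W_\pm$ be the real symmetric matrix with entries $\sqrt{|t_e|}$ on the edges where $\pm t_e>0$, and zero elsewhere. By Eq. (9), $W=W_++iW_-$ has the same spectrum as $U$.

The matrix $W_-$ is a direct sum over the components $S$ of the forest of negative edges. Each block has a spectrum symmetric about zero, so the squares of its positive eigenvalues sum to $\sum_{e\in S}|t_e|$. Let $s_1\ge s_2$ be the positive parts of the two largest eigenvalues of $W_-$. They come from at most two blocks, so Lemma 6 gives

$$s_1^2\le r_-^2,\qquad s_1^2+s_2^2\le r_-^2+|\Gamma|/5 .$$

If $Wv=zv$ with $|v|=1$, then $\operatorname{Im}z=v^*W_-v\le s_1\le r_-$.

Now let $z$ be off the axes, with $\operatorname{Im}z>0$. The eigenvalues $z$ and $-\bar z$ are distinct, and their eigenvectors span an invariant plane. The trace of $W$ on this plane has imaginary part $2\operatorname{Im}z$, which equals the trace of the compression of $W_-$ to the plane. By Ky Fan's maximum principle [12] this is at most $s_1+s_2$. Hence $2(\operatorname{Im}z)^2\le s_1^2+s_2^2$.

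The same argument with $W_+$ and the pair $z,\bar z$ bounds the real parts. Finally, off the axes $\pm z,\pm\bar z$ are four distinct eigenvalues. Schur's inequality [12] and Eq. (2) give $4|z|^2\le2(1+|\Gamma|)$. All these bounds pass to the closure. This proves Theorem 2(b) and the upper bounds in Theorem 2(a).

### A.3 Trees that approach the bounds

Take a centre $0$ with $n_1$ neighbours of degree one and $n_2$ neighbours of degree $d\ge2$. Let all remaining vertices be leaves. Put $p_j=-n_2$ for neighbours of the first kind and $p_j=n_1$ for those of the second. Define

$$\theta=\sqrt{\frac{(1-1/d)\,n_1}{n_1+n_2}}.$$

These values of $\theta$ are dense in $[0,1]$. The $p_j$ sum to zero, and centring the vector $((1-1/d_j)p_j)_j$ gives $\theta^2p$.

For $j\sim0$ and $k\sim j$ set

$$v_{0j}=p_j,\qquad v_{jk}=\pm\theta^{-1}p_j\,(\delta_{k0}-1/d_j),$$

and let $v$ vanish on all other arcs. Then $\Pi v=v$ and $\Pi Rv=\pm\theta v$. For $g=\Sigma^{1/2}v$ it follows that

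$$u=(1\pm\Gamma\theta)v,\qquad\mathcal E(g)=\tfrac12(1\pm\Gamma\theta)|v|^2,\qquad\sum_et_e=\tfrac12\langle u,Ru\rangle=\pm(\theta\pm\Gamma\theta^2)\,\mathcal E(g).$$

The rows of leaves vanish, so only edges at the centre can have $t_e\ne0$. By Eq. (9), the nonzero eigenvalues are the two square roots of $\sum_et_e$. Normalising the cost to one and optimising over $\theta$ shows that $r_+$ and $ir_-$ lie in $K$. This completes the proof of Theorem 2(a).

Appendix C needs a variant. Multiply $n_1$ and $n_2$ by a large integer, and set $g=0$ on the edge to one neighbour $o$ of the first kind. By symmetry that edge carries at most a fraction $1/n_1$ of the cost. Thus $\sum_et_e$ changes by only $O(n_1^{-1/2})\mathcal E(g)$. After rescaling we obtain the following.

**Lemma 7.** *Let $\phi=1$ and $0<r<r_+$, or $\phi=i$ and $0<r<r_-$. There are a tree $T$, a leaf $o$ and a vector $g_0$ vanishing on the edge at $o$, such that $\mathcal E(g_0)<1$ and the only nonzero eigenvalues of $U_T(g_0)$ are the simple eigenvalues $\pm\phi r$.*

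### A.4 Two special cases

*No balance.* If $\Pi$ is the identity, Eq. (10) gives $\pm t_e\le\frac12(1\pm\Gamma)(g_{ij}^2+g_{ji}^2)$, and equality can be attained on a single edge. The argument of A.2 then gives the extents $\sqrt{1\pm\Gamma}$. Appendix B applies unchanged.

*Uncorrelated couplings.* For $\Gamma=0$, any products $t_e$ on a tree can be realised with balance, at a cost arbitrarily close to $\sum_e|t_e|$. Choose $g_{ij},g_{ji}$ of modulus $\sqrt{|t_e|}$ and product $t_e$. Then attach $n$ leaves to every vertex, and spread the negative of its row sum evenly over the arcs to them. The extra cost is $O(1/n)$, and the new products vanish.

The four-vertex chain with products $|z|^2,\ -4(\operatorname{Im}z)^2,\ |z|^2$ has eigenvalue $z$, by Eq. (9). Hence for $\Gamma=0$ the set $K$ contains the ellipse $2(\operatorname{Re}z)^2+6(\operatorname{Im}z)^2\le1$.

## Appendix B: Convergence of the spectrum

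We use three standard facts about the Erdős–Rényi graph with fixed $c$, each of which holds whp.

- Its largest adjacency eigenvalue is $(1+o(1))\sqrt{L/\log L}$ [13].
- Each fixed tree occurs as a component at least a positive constant times $N$ times [14].
- For $c>1$ it has a unique component of linear size [14].

### B.1 A resolvent bound

Our matrices are not normal, so we need a perturbation bound that does not depend on the dimension. The following is a weak form of Carleman's inequality (see [15]).

**Lemma 8.** *If $\operatorname{dist}(z,\operatorname{spec}B)\ge\varepsilon$, then $\|(z-B)^{-1}\|\le\sqrt2\,\varepsilon^{-1}\exp(\|B\|_F^2/\varepsilon^2)$.*

*Proof.* In a Schur basis, $z-B=(z-D)(1-V)$, with $D$ diagonal, $V$ strictly upper triangular and $\|V\|_F\le\|B\|_F/\varepsilon$. Let $V_j$ be the $j$-th row of $V$. If $y=f+Vy$, then

$$\sum_{l\ge j}|y_l|^2\le(1+2|V_j|^2)\sum_{l>j}|y_l|^2+2|f_j|^2 .$$

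Iterating gives $|y|^2\le2\exp(2\|V\|_F^2)|f|^2$. ∎

### B.2 Decomposition into clusters

Put $\tau=(\log L)^{1/4}$. Call an edge *heavy* if $g_{ij}^2+g_{ji}^2>\tau^2$, and call its endpoints *active*. Split $g=g^{\rm h}+g^{\rm l}$ into its parts on the heavy and on the other edges. By linearity $M=M^{\rm h}+M^{\rm l}$.

The entries of $U_G(g^{\rm l})$ are at most $3\tau$ in modulus. Write $|B|$ for the entrywise modulus of a matrix $B$. The bound on the adjacency eigenvalue gives whp

$$\|M^{\rm l}\|\le\big\||M^{\rm l}|\big\|=O(1/\tau).\tag{11}$$

A *cluster* is a component of the graph formed by all edges with an active endpoint. An active vertex has the same neighbours in its cluster as in $G$, and all other rows of $M^{\rm h}$ vanish. So $M^{\rm h}$ is the direct sum of a zero matrix and the blocks $U_C(g^{\rm h})/\sqrt L$ over the clusters $C$. The cost of a cluster is the cost of $g^{\rm h}$ on it.

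**Lemma 9.** *Fix $\delta,s\in(0,1)$ and put $n=\lceil L/\tau\rceil$. Then whp:*

*(i) every cluster has fewer than $n$ heavy edges and cost at most $(1+\delta)L$;*

*(ii) every cluster containing a cycle has cost at most $\delta L$;*

*(iii) at most $N^{1-s^2+\delta}$ clusters have cost above $s^2L$.*

*Proof.* Call a connected subgraph of $G$ *small* if it has at most $7n$ edges. The expected number of connected subgraphs with $v$ vertices and $v-1+m$ edges is at most

$$\binom Nv v^{v-2}v^{2m}\left(\frac cN\right)^{v-1+m}\le Ne^vc^{v-1}\left(\frac{cv^2}N\right)^m .$$

Since $n=o(L)$, the expected number of small subgraphs is at most $N^{1+o(1)}$. For those containing a cycle it is at most $N^{o(1)}$.

The cost of $g$ on a given small subgraph is a sum of $o(L)$ independent unit exponential variables. By Chernoff's bound it exceeds $\sigma L$ with probability at most $N^{-\sigma+o(1)}$, for fixed $\sigma>0$. Markov's inequality now gives the three statements about cost, with small subgraphs in place of clusters.

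It remains to place the heavy edges of each cluster in a small subgraph. No edge of a cluster joins two inactive vertices. Its heavy edges can therefore be ordered so that each is joined to an earlier one by a path of at most two edges. The first $k$ of them lie in a connected subgraph with at most $3k$ edges. For $k=n$ this subgraph would have cost at least $n\tau^2/2\ge\tau L/2$, which has been excluded. So every cluster has $k<n$ heavy edges.

On a cycle in the cluster, at least half of the vertices are active. The cycle thus has at most $4k$ edges and meets the subgraph just constructed. Adding it leaves that subgraph small. Distinct clusters give distinct subgraphs, and (i)–(iii) follow. ∎

By Eq. (2) and Lemma 9, whp every block of $M^{\rm h}$ has Frobenius norm at most $3$. A tree cluster of cost at most $s^2L$ has its spectrum in $sK$. A cluster containing a cycle has its spectrum in $|z|\le2\sqrt\delta$.

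### B.3 Proof of Theorem 1

*Upper bounds.* Fix $\varepsilon>0$. For small $\delta$, whp all blocks of $M^{\rm h}$ have their spectra within $\varepsilon/2$ of $K$. Apply Lemma 8 to each block. It bounds $\|(z-M^{\rm h})^{-1}\|$ by a constant for all $z$ at distance at least $\varepsilon$ from $K$. By Eq. (11) and a Neumann series, $z-M$ is invertible for all such $z$.

Now let a closed set $\mathcal C$ miss $sK$. Choose $s'\in(s,1)$ and $\varepsilon>0$ so that the closed $\varepsilon$-neighbourhood $K'$ of $s'K$ also misses $\mathcal C$. Let $M_1$ consist of the blocks of cost above $s'^2L$, and put $M_0=M-M_1$. Each block has at most $2n$ nonzero rows, so whp the rank $m$ of $M_1$ is at most $2nN^{1-s'^2+\delta}$.

By the argument just given, for small $\delta$ the resolvent of $M_0$ is whp bounded by a constant outside $K'$. Hence

$$D(z)=\frac{\det(z-M)}{\det(z-M_0)}=\det\!\left(1-(z-M_0)^{-1}M_1\right)$$

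is analytic on $\Omega=(\mathbb C\cup\{\infty\})\setminus K'$, with $D(\infty)=1$ and $|D|\le e^{O(m)}$.

Since $K'$ is star-shaped, $\Omega$ can be mapped conformally onto the unit disc with $\infty\mapsto0$. The image of $\mathcal C$ lies in a fixed smaller disc. By Jensen's formula, $D$ has $O(m)$ zeros in $\mathcal C$. For small $\delta$ this is less than $N^{1-s^2}$.

*Lower bounds.* Let an open set $\mathcal O$ meet $sK$, where $0<s\le1$. There are a tree $T$ and a vector $g_0$ with $\mathcal E(g_0)<s^2$ such that $U_T(g_0)$ has an eigenvalue in $\mathcal O$. For standard Gaussian $g$ on $T$, shifting the density and using the symmetry of the unit ball gives

$$\mathbb P\big(|g-\sqrt L\,g_0|\le1\big)\ge N^{-\mathcal E(g_0)}\,\mathbb P(|g|\le1).\tag{12}$$

On this event $U_T(g)/\sqrt L$ has an eigenvalue in $\mathcal O$, once $N$ is large. The linearly many components isomorphic to $T$ have independent weights. So whp more than $N^{1-s^2}$ of them contribute an eigenvalue in $\mathcal O$.

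This proves (b). Taking $s=1$ and covering $K$ by finitely many small discs completes the proof of (a). ∎

## Appendix C: The giant component

The lower bound above uses small components. To prove Theorem 2(c), we attach the trees of Lemma 7 to the giant component by long paths and detect their eigenvalues through a trace.

Take $\phi,r,T,o,g_0$ from Lemma 7. Fix $0<\varepsilon<r$, and put

$$k=2L/\varepsilon,\qquad\ell=\lceil L/\sqrt{\log L}\,\rceil .$$

Let $T_\ell$ be $T$ with a path of $\ell$ edges attached at $o$.

*Step 1: pendant trees.* Set aside $\lfloor\eta N\rfloor$ vertices, where $\eta>0$ and $c(1-\eta)>1$. The graph on the other vertices has whp a component $\mathcal G$ of linear size; condition on that graph. A *pendant* is a copy of $T_\ell$ on the vertices set aside, with two properties:

- the only other edge meeting it joins the free end of its path to $\mathcal G$;
- $|g_{ij}|\le1$ on all arcs of the path and of this edge.

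There are at least $N^{|T_\ell|}e^{-O(\ell)}$ possible copies, and each is a pendant with probability at least $N^{1-|T_\ell|}e^{-O(\ell)}$. Distinct pendants are disjoint. For two disjoint copies, the joint probability is $(1-c/N)^{-|T_\ell|^2}=1+o(1)$ times the product of the two probabilities. By Chebyshev's inequality there are whp $N^{1-o(1)}$ pendants, and whp they lie in the giant component.

Condition now on $G$ and on all weights except those on the copies of $T$ within pendants. The remaining weights are independent standard Gaussians. Let $B$ be the block of $M$ on the giant component, and let $B'$ be the same matrix with the remaining weights set to zero. Write $B_\beta$ and $B'_\beta$ for their principal submatrices on the pendant $\beta$.

*Step 2: splitting the trace.* Appendix B.2 gives $\||B|\|\le4$ whp. It gives the same bound for $B'$, using the same clusters, because setting weights to zero cannot increase their costs.

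Expand

$$\operatorname{tr}B^m-\operatorname{tr}B'^m-\sum_\beta\left(\operatorname{tr}B_\beta^m-\operatorname{tr}B_\beta'^m\right)$$

in closed walks. Only walks that visit the copy of $T$ in some pendant, and also leave that pendant, contribute. Such a walk uses all $\ell$ arcs of the path that point towards $T$. The entries on these arcs are at most $2/\sqrt L$ in modulus.

Multiply these entries of $|B|$ and $|B'|$ by $\sqrt L$, in all pendants. There is at most one such entry in each row and column, so the resulting matrices have norm at most $6$. The displayed expression is therefore at most $2N6^mL^{-\ell/2}$ in modulus. Since $Ne^{6k}L^{-\ell/2}\to0$, summing the exponential series gives whp

$$\operatorname{Re}\operatorname{tr}e^{k\bar\phi B}=C_0+\sum_\beta\zeta_\beta+o(1),\qquad\zeta_\beta=\operatorname{Re}\operatorname{tr}e^{k\bar\phi B_\beta}.\tag{13}$$

Under our conditioning, $C_0$ is constant and the $\zeta_\beta$ are independent.

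*Step 3: anticoncentration.* If $|g|\le1$ on the copy of $T$ in the pendant $\beta$, then $\|B_\beta\|=O(L^{-1/2})$. Hence $|\zeta_\beta|\le e^{o(k)}$.

If instead $|g-\sqrt L\,g_0|\le1$ there, then $\|B_\beta-U_T(g_0)\oplus0\|=O(L^{-1/2})$. Here we use that $g_0$ vanishes on the edge at $o$. Away from $0$ and $\pm\phi r$, the resolvent of $U_T(g_0)\oplus0$ is bounded independently of $\ell$. So $B_\beta$ has exactly one eigenvalue within $o(1)$ of $\phi r$, and all others are within $o(1)$ of $0$ or $-\phi r$. The symmetry from Eq. (9) puts this single eigenvalue on the axis $\phi\mathbb R$. Hence $\zeta_\beta\ge e^{k(r-o(1))}$.

These two ranges of values are more than $\Delta=3Ne^{k(r-\varepsilon)}=3e^{k(r-\varepsilon/2)}$ apart. By Eq. (12), $\zeta_\beta$ avoids any given interval of length $\Delta$ with probability at least a constant times $N^{-\mathcal E(g_0)}$.

We now use the Kolmogorov–Rogozin inequality [16]. It states that if each of $n$ independent variables avoids every interval of length $\Delta$ with probability at least $q$, then their sum lies in any such interval with probability at most $C/\sqrt{nq}$, where $C$ is universal. Here $nq\ge N^{1-\mathcal E(g_0)-o(1)}\to\infty$. By Eq. (13), whp

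$$\big|\operatorname{tr}e^{k\bar\phi B}\big|>Ne^{k(r-\varepsilon)}.$$

So $B$ has an eigenvalue $z$ with $\operatorname{Re}(\bar\phi z)>r-\varepsilon$.

By Theorem 1(a), this eigenvalue is within $o(1)$ of $K$. Take $r$ close to $r_\pm$ and $\varepsilon$ small. Eq. (7) then forces $z$ to be close to the tip $\phi r_\pm$. This proves Theorem 2(c). ∎
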